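# A Sharp Noise Threshold for Gaussian Denoising Auto-Encoders as Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoising auto-encoder generates samples by alternating corruption and reconstruction. The theory of this Markov chain relies on an exact reconstruction distribution or on a bounded domain, and the usual Gaussian reconstruction provides neither. We ask whether the chain of an optimally trained Gaussian denoiser has a stationary distribution at all. Let $\sigma$ be the noise level and $s$ the Gaussian tail scale of the data. We prove that the chain is ergodic whenever $\sigma>s$, and that this threshold is sharp. If the reconstruction variance depends on the input, a stationary distribution can fail to exist for any $s>\sigma$, already in one dimension. With the squared error in dimension $d$, the critical ratio $s/\sigma$ is $1+e^{-\Theta(d)}$, and our counterexamples are smooth densities whose chain goes to infinity almost surely. An entropy identity shows moreover that the stationary distribution, when it exists, equals the data distribution only for Gaussian data.

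## 1 Introduction

A denoising auto-encoder (DAE) is trained to recover an example from a corrupted copy. Vincent (2011) and Alain and Bengio (2014) related this task, for Gaussian noise and squared error, to estimating the score of the data. Bengio, Yao, Alain and Vincent (2013) then made any DAE into a generative model: one corrupts, samples a reconstruction, and repeats. If the reconstruction distribution is the true conditional, this is a Gibbs sampler for the data distribution.

Their consistency theorem assumes that the chain is ergodic and that the denoiser is consistent. To obtain ergodicity they confine the data and the model to a finite volume. They note that a continuous chain could otherwise run off to infinity, and suggest rejection sampling as a remedy. They also remark that recovering the data distribution may require multimodal reconstructions. Both remarks concern the most common continuous DAE, whose reconstruction is Gaussian, hence unbounded and unimodal.

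Later work has mostly avoided the first difficulty. Alain et al. (2015) assume that a stationary distribution exists. Laumont et al. (2022) stabilize a denoiser-driven Langevin chain by pulling it towards a compact set. Vats et al. (2026) use a compact state space, and Hill (2026) adds a Metropolis correction based on a known target. Zhang et al. (2023) study and run the uncorrected chain with the optimal Gaussian mean and covariance. To our knowledge, no sharp ergodicity criterion is known for such chains.

Approximations can certainly destroy ergodicity. Roundoff can do so (Roberts et al., 1998), and discretized Langevin dynamics can diverge by overshooting (Roberts and Tweedie, 1996). An optimal denoiser, however, does not overshoot. It performs a mean-shift step, which never decreases the density of the corrupted data (Comaniciu and Meer, 2002).

We determine how much noise guarantees ergodicity. Let $\kappa_d$ be the supremum of the numbers $\kappa$ such that the chain is ergodic for all data in $\mathbb R^d$ with tail scale $s<\kappa\sigma$. We prove that, for an absolute constant $C$,

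$$\kappa_d=1\quad\text{with a learned variance},\qquad 2^{-100d}\le \kappa_d-1\le Ce^{-d/C}\quad\text{with the squared error}.$$

That $\sigma>s$ suffices follows from one entropy inequality. Most of the work is in showing that this inequality cannot be improved. The idea is that averaging over the posterior can turn a row of unequal modes into a ratchet, which the noise drives in one direction. Wound along a sufficiently rough curve, the ratchet carries the chain outwards against Gaussian tails. We also confirm the remark on multimodality: the errors of a Gaussian or factorized denoiser never cancel in the stationary distribution.

## 2 Gaussian Denoising Auto-Encoders

### 2.1 Definition and Training

Let $X\sim\mathcal P$ in $\mathbb R^d$, with $E|X|^2<\infty$. The corrupted variable is $Y\sim\mathcal C(Y|X)=\mathcal N(X,\sigma^2I)$. Put

$$r(y)=E[X\mid Y=y],\qquad S(y)=\operatorname{Cov}(X\mid Y=y).$$

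With unlimited data and capacity, maximizing $E\log P(X|Y)$ over Gaussian conditionals gives $P(\cdot|y)=\mathcal N(r(y),\Sigma(y))$, where $\Sigma$ depends on the parametrization.

- **Squared error.** The covariance is a constant $\tau^2I$, with $\tau^2=E\operatorname{tr}S(Y)/d$.
- **Learned variance.** The covariance is scalar, diagonal or full, and equals $(\operatorname{tr}S(y)/d)I$, $\operatorname{diag}S(y)$ or $S(y)$ respectively.

Only Theorem 2 uses the value of $\tau$. The other theorems hold for every constant $\tau\ge0$, including deterministic reconstruction.

The *tail scale* of the data is

$$s=\inf\{t>0: E\exp(|X|^2/2t^2)<\infty\}.$$

It is invariant under translations. It vanishes for bounded data and equals the largest directional standard deviation for Gaussian data.

### 2.2 Sampling

From an arbitrary $X_0$, the chain is

$$Y_t\sim\mathcal C(\cdot|X_t),\qquad X_{t+1}\sim P(\cdot|Y_t).$$

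Let $T$ be the transition operator of $(X_t)$. We call the chain *ergodic* if it converges in total variation, from every starting point, to one stationary distribution $\pi$. Each of $X_t,Y_t$ is drawn from the preceding variable by a fixed kernel. It is therefore enough to study

$$Y_{t+1}\sim\mathcal N\big(r(Y_t),\,\Sigma(Y_t)+\sigma^2I\big). \tag{1}$$

We use two standard criteria. Call a set *small* if the one-step laws from its points all dominate a common nonzero measure.

- **(H1)** Suppose $V\ge0$ has small sublevel sets and $E_xV(x_1)\le\beta V(x)+b$ with $\beta<1$. Then the chain is ergodic, and its distance to stationarity is at most a multiple of $1+V(x)$ times a geometrically decaying factor (Hairer and Mattingly, 2011).
- **(H2)** Suppose a small set $K$ carries its minorizing measure, is reached almost surely from every point, and has uniformly bounded expected return time from its own points. Then the chain is ergodic (Meyn and Tweedie, 2009, Chapter 13).

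In the proofs we rescale so that $\sigma=1$, unless stated otherwise.

### 2.3 Ergodicity

Write $E_y$ for expectation under the posterior $\mathcal P(\cdot|y)$.

**Lemma 1.** *Let $\sigma=1$, $EX=0$, $q>0$ and $Ee^{q|X|^2/2}<\infty$. There are a convex function $\psi\ge0$ with $\nabla\psi=r$ and a constant $B$ such that, for all $y$,*

$$q\,E_y|X|^2+E_y|X-y|^2+2\psi(y)\le|y|^2+B. \tag{2}$$

*Proof.* Let $\psi(y)=\log Ee^{X\cdot y-|X|^2/2}+E|X|^2/2$. It is convex, its gradient is $r$, and it is nonnegative by Jensen's inequality. By Bayes' rule,

$$2\,\mathrm{KL}(\mathcal P(\cdot|y)\,\|\,\mathcal P)=|y|^2-E_y|X-y|^2-2\psi(y)+E|X|^2 .$$

By the Donsker–Varadhan inequality, the left side is at least $qE_y|X|^2-2\log Ee^{q|X|^2/2}$. ∎

**Theorem 1.** *If $\sigma>s$, the chain is geometrically ergodic, in every dimension and for every parametrization above.*

*Proof.* Center the data. Since $s<1$, Lemma 1 applies with some $q>1$. By (1) and (2),

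$$E\big[|Y_{t+1}|^2\mid Y_t=y\big]\le E_y|X|^2+\text{const}\le|y|^2/q+\text{const}.$$

The transition densities in (1) are positive and jointly continuous, so balls are small. Apply (H1) with $V(y)=|y|^2$. ∎

This proof discards two of the three terms on the left of (2). Moreover, Gaussian data give an ergodic chain at every noise level. Section 3 shows that the condition is nevertheless sharp.

### 2.4 Consistency

We first settle whether $\pi$ can equal $\mathcal P$. It is well known that the posterior of non-Gaussian data is not Gaussian (see, e.g., Xiao et al., 2022). This does not answer the question, since many incorrect denoisers leave $\mathcal P$ invariant.

The argument also covers binary data with salt-and-pepper noise. There each bit is independently replaced by a fair coin with a fixed positive probability, and the optimal factorized denoiser is the product of the posterior marginals. Let $H$ denote differential or Shannon entropy. Let $X'$ be the result of one step of the chain from $X\sim\mathcal P$, through $Y$.

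**Theorem 2.** *Consider an optimal Gaussian denoiser for data not contained in a hyperplane, or the optimal factorized denoiser for binary data. Then $H(X')$ is finite and, if $H(X)$ is finite,*

$$H(X')-H(X)=E\,\mathrm{KL}\big(\mathcal P(\cdot|Y)\,\|\,P(\cdot|Y)\big)+E\,\mathrm{KL}\big(\mathrm{Law}(Y|X')\,\|\,\mathcal C(\cdot|X')\big). \tag{3}$$

*Consequently $\mathcal P$ is stationary if and only if the denoiser is exact. In the continuous case this means that $\mathcal P$ is Gaussian, with covariance of the same type (scalar, diagonal or full) as $\Sigma$. In the binary case it means that the bits are independent.*

*Proof.* We check finiteness in the continuous case. The posterior has density at least $e^{-|x-y|^2/2}$ with respect to $\mathcal P$. Choose $b$ so that the restriction of $\mathcal P$ to $\{|x|\le b\}$ is not contained in a hyperplane. Then $S(y)\succeq c\,e^{-(|y|+b)^2/2}I$ for some $c>0$. Together with finite second moments, this makes $\log\det\Sigma(Y)$ integrable. So $H(X'|Y)$ is finite, and so are $H(X')\ge H(X'|Y)$ and $H(Y)$.

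Next,

$$E\log P(X'|Y)=E\log P(X|Y),\qquad E\log\mathcal C(Y|X')=E\log\mathcal C(Y|X). \tag{4}$$

In the continuous case these follow from $E\operatorname{tr}(\Sigma^{-1}S)=d$ and $E\operatorname{tr}\Sigma=E\operatorname{tr}S$, which hold for all four parametrizations. In the binary case both logarithms are sums over bits, and $(X_i,Y)$ has the same law as $(X'_i,Y)$.

By the chain rule,

$$H(X')-H(X)=\big[H(X'|Y)-H(X|Y)\big]+\big[H(Y|X)-H(Y|X')\big].$$

By (4), the two brackets are the two terms of (3).

If $\mathcal P$ is stationary, then $H(X)=H(X')$ is finite and both terms vanish, so the denoiser is exact. For almost every $y$ we then have $\mathcal P(x)\propto P(x|y)/\mathcal C(y|x)$. This is a Gaussian with precision $\Sigma(y)^{-1}-I$, or a product distribution. Conversely, for such data the denoiser is exact and the chain is a Gibbs sampler. ∎

One step therefore creates at least as much entropy as the excess denoising loss. The equality case is related to the description of the law of $(X,Y)$ as an entropic optimal coupling (cf. Rigollet and Weed, 2018).

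## 3 Losing the Stationary Distribution with Too Little Noise

### 3.1 Learned Variance

Between two distant modes the posterior variance is large, and a Gaussian with that variance can throw the chain far beyond both.

**Theorem 3.** *For every $d\ge1$ and $s>\sigma$, there are data with tail scale $s$ for which none of the three learned-variance chains has a stationary distribution.*

*Proof.* Let $q=s^{-2}<1$ and choose $M\ge4$ with $(1+q)(1+1/M)<2$. Let the first coordinate of $X$ take the values $a_k=M^k$, $k\ge0$, with probabilities proportional to $e^{-qa_k^2/2}$. Let the other coordinates be independent standard Gaussians. The tail scale is $s$.

The first coordinate of (1) is a Markov chain by itself. From $y$, it makes a Gaussian step with mean $r_1(y)$ and variance between $1+S_{11}(y)/d$ and $2+S_{11}(y)$. The posterior weight of $a_k$ is proportional to

$$\exp\Big(-\tfrac{1+q}2\big(a_k-\tfrac y{1+q}\big)^2\Big).$$

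Thus $a_k$ is the most likely atom on $(b_k,b_{k+1})$, where $b_k=(1+q)(a_{k-1}+a_k)/2$. By the choice of $M$, this interval contains $[(1-2c)a_k,(1+2c)a_k]$ for a fixed $c>0$. Consider the disjoint intervals

$$K_k=[(1-c)a_k,(1+c)a_k],\qquad J_k=[b_k,\,b_k+1/a_k].$$

Below, $k$ is large and the positive constants $c_1,c_2,c_3$ do not depend on it.

On $K_k$ we have $r_1=a_k+o(1)$ and $S_{11}=o(1)$. The probability of leaving $K_k$ in one step is therefore at most $e^{-c_1a_k^2}$.

On $J_k$ the posterior odds of $a_k$ against $a_{k-1}$ lie in $[1,e]$, and the other atoms contribute $o(1)$ to the first two moments. So $r_1=O(a_k)$ and $S_{11}\asymp a_k^2$. The next state has density of order $1/a_k$ throughout $[0,2a_{k+1}]$. It lies in $J_{k+1}$ with probability at least $c_2/a_k^2$, and in $K_k$ with probability at least $c_2$.

A stationary distribution $\nu$ would have a positive density and satisfy $\nu(J_{k+1})\ge c_2M^{-2k}\nu(J_k)$. Hence $\nu(J_k)\ge e^{-c_3k^2}$. The flows into and out of $K_k$ must balance, so $c_2e^{-c_3k^2}\le e^{-c_1M^{2k}}$. This is false for large $k$. ∎

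### 3.2 A Ratchet for the Squared Error

With a constant variance there are no long jumps, and a different mechanism is needed. Place atoms on a line at the integers $j\equiv0$ or $15\pmod{20}$, with penalties $h_j=0$ and $h_j=45$ respectively. The atom minimizing $(\zeta-j)^2+h_j$ is

$$f(\zeta)=\begin{cases}0,&-7\le\zeta<9,\\ 15,&9\le\zeta<13,\end{cases}\qquad f(\zeta+20)=f(\zeta)+20 .$$

Consider the iteration $\zeta\mapsto f(\zeta)+\text{noise}$, and let the cost of a noise sequence be its sum of squares. Moving from $0$ to $20$ costs $9^2=81$, because the chain passes from $15$ to $20$ unaided. Moving from $0$ to $-20$ costs $7^2+6^2=85$. So small noise produces motion to the right, although the atoms $0$ and $\pm20$ have equal weight. This is a ratchet in the sense familiar from Brownian motors (Reimann, 2002).

We now build data that look locally like this pattern, at growing scales. Let $i$ range over the nonnegative integers congruent to $0$ or $15$ modulo $20$. Given nonzero points $a_i\in\mathbb R^d$ and $q,\ell>0$, define

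$$\mathcal P_0(a_i)\propto\exp\big(-(q+\ell^2h_i)|a_i|^2/2\big). \tag{5}$$

For each multiple $k$ of $20$, *chart $k$* uses the quantities

$$N_k=\ell|a_k|,\qquad z=\frac{y-a_k}{N_k},\qquad p_i=\frac{a_i-a_k}{N_k},\qquad g_i=q\,\frac{|a_i|^2-|a_k|^2}{N_k^2}.$$

At unit noise, the posterior weight of $a_i$ is proportional to $e^{-N_k^2\Delta_i(z)/2}$, where

$$\Delta_i(z)=|z-p_i|^2+g_i+h_i|a_i|^2/|a_k|^2 .$$

Call a family of such configurations, with $\ell\to0$ in a fixed dimension, *admissible* if the following hold uniformly in $k$, for some unit vectors $e_k$ and a fixed $q'<1$.

- **(A)** For bounded $|i-k|$, $p_i=(i-k)e_k+o(1)$ and $g_i=o(1)$. Also $e_{k+20}=e_k+o(1)$.
- **(B)** For all $i$, $g_i\ge-q'|p_i|^2-1$.
- **(C)** For every $K$ there is $K'$ such that, for small $\ell$, $|p_i|\le K$ implies $|i-k|\le K'$.
- **(D)** For each $\ell$ there is $c_\ell>0$ with $|a_j|\ge e^{c_\ell(j-i)}|a_i|$ whenever $j\ge i$.

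By (D), formula (5) defines a distribution with tail scale $q^{-1/2}$.

**Lemma 2.** *Take a member of an admissible family with $\ell$ small enough, and let $r_0$ be the posterior mean of $\mathcal P_0$ at unit noise. For all $\lambda\in[0,10^{-4}]$ and $v>0$, the chain*

$$Y_{t+1}=(1-\lambda)r_0(Y_t)+\lambda Y_t+\mathcal N(0,vI)$$

*satisfies $|Y_t|\to\infty$ almost surely, from every starting point.*

*Proof.* Put $\delta=0.01$. In chart $k$ write $z=\zeta e_k+z^\perp$, with $z^\perp\perp e_k$.

*Step 1: the denoiser in a chart.* We claim that, for small $\ell$ and all large $k$, the mean of the next state from any $|z|\le20$ is within $\delta$ of the segment

$$[f(\zeta-\delta),\,f(\zeta+\delta)]\,e_k. \tag{6}$$

We have $\Delta_k\le400$. By (B), $\Delta_i\ge(1-q')|p_i|^2-40|p_i|-1$, which exceeds $401+|p_i|$ once $|p_i|$ is larger than a constant depending on $q'$. By (C), this covers all $|i-k|>K'$, and we may take $K'\ge20$. For the remaining indices, (A) gives

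$$\Delta_i=|z^\perp|^2+(\zeta-(i-k))^2+h_i+o(1).$$

If $j>j^*=f(\zeta+\delta)$, optimality of $j^*$ at $\zeta+\delta$ gives

$$(\zeta-j)^2+h_j-(\zeta-j^*)^2-h_{j^*}\ge2\delta(j-j^*)\ge10\delta .$$

The symmetric bound holds for $j<f(\zeta-\delta)$. Fix $\ell$ so small that all these $o(1)$ errors, including those in (A), are below $\delta/4$.

Now let $k\to\infty$. The indices with $|i-k|\le K'$ and $i-k$ outside the interval in (6) have total posterior weight $O(e^{-\delta N_k^2})$. The indices with $|i-k|>K'$, weighted by $1+|p_i|$, contribute at most

$$\sum_i(1+|p_i|)\,e^{-N_k^2(1+|p_i|)/2}.$$

This tends to zero. Indeed, there are at most $k$ terms with $i<k$, while (D) gives $|p_i|\ge c_\ell(i-k)/\ell$ for $i>k$ and makes $N_k$ grow geometrically.

So $r_0$ is within $\delta/2$ of (6) for large $k$. The term in $\lambda$ moves it by at most $41\lambda<\delta/2$, which proves the claim.

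*Step 2: a likely noise sequence.* Let $A_k$ be the set of points with $-6.5\le\zeta\le10$ and $|z^\perp|\le10$ in chart $k$, and start the chain in $A_k$. In this chart the noise vectors $\xi_t$ are independent, with density proportional to $e^{-E_k|\xi|^2}$, where $E_k=N_k^2/2v$. Consider two properties of the first $\lceil e^{83E_k}\rceil$ of them.

- **(a)** Every block of at most 20 consecutive vectors has $\sum|\xi_t|^2\le84$.
- **(b)** Some three consecutive vectors are within $\delta$ of $0$, $9.04\,e_k$ and $0$, in this order.

Property (a) fails with probability at most $e^{-(1-o(1))E_k}$, by a union bound. A given triple satisfies (b) with probability at least $e^{-82E_k}$ for large $k$. Using disjoint triples, (b) fails with probability at most $\exp(-e^{E_k}/4)$. These failure probabilities are summable in $k$.

*Step 3: under (a) and (b), the chain reaches $A_{k+20}$.* Follow the chain until $\zeta\ge14$ for the first time. By (a) and Step 1, each step taken from $|z|\le20$ ends with $|z^\perp|\le9.2$. So Step 1 keeps applying as long as $-11<\zeta<14$.

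Call a state *high* if $\zeta\ge-7+\delta$, and *low* if $-11+\delta\le\zeta<-7+\delta$. The initial state is high.

- From a high state the next mean has $\zeta\ge-\delta$. By (a) the next state is high or low, and it is low only if $|\xi|>6.98$.
- From a low state the next mean has $\zeta\ge-5-\delta$. Staying low requires $|\xi|>1.98$, and falling below the low range requires $|\xi|>5.98$.

Since $6.98^2+10\cdot1.98^2>84$, a run of low states has length at most 10. Since $6.98^2+5.98^2>84$, it cannot end in a fall. So every state is high or low.

If the triple in (b) occurs before we stop, its first step leads to a high state. Its second gives $\zeta\ge9.02$, and its third gives $\zeta\ge15-2\delta$. The chain therefore does reach $\zeta\ge14$.

At the first such time $\zeta\le29.2$, because the preceding mean had $\zeta\le20+\delta$. By (A), passing to chart $k+20$ replaces $z$ by $z-20e_k+o(1)$ and $e_k$ by $e_k+o(1)$. For small $\ell$ the state thus lies in $A_{k+20}$. Throughout this stage, $|Y_t|\ge(1-31\ell)|a_k|$.

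*Step 4: escape.* Let $\mathcal E$ be the event $|Y_t|\to\infty$. By the strong Markov property and summability, $\mathcal E$ has probability at least $1/2$ from every point of $A_k$, for some large $k$. The chance of entering $A_k$ in one step is bounded below on every bounded set, and hence so is $\Pr_y(\mathcal E)$.

By Lévy's zero–one law, $\Pr_{Y_t}(\mathcal E)\to0$ almost surely outside $\mathcal E$. But outside $\mathcal E$ the chain visits some bounded set infinitely often. Hence $\mathcal E$ has probability one. ∎

### 3.3 Winding the Ratchet along a Rough Curve

Along a straight ray, the Gaussian factor in (5) tilts the ratchet backwards unless $q$ is very small. To bring $q$ close to 1, we need a curve that moves outwards very slowly and yet stays far from its own past.

Whitney's (1935) nonconstant function on a connected set of critical points exploits the same geometry. The lacunary series below is a smooth truncation of an embedding in the style of Assouad (1983).

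**Theorem 4.** *There is an absolute constant $C$ such that, in each of the following cases, some smooth positive density on $\mathbb R^d$ has a squared-error chain with $|X_t|\to\infty$ almost surely from every starting point:*

1. *any $d\ge1$, with tail scale $s\le C\sigma$;*
2. *any $\varepsilon\in(0,1)$ and $d\ge C\log(2/\varepsilon)$, with tail scale $s\le(1+\varepsilon)\sigma$.*

*Proof.* *Reduction to Lemma 2.* Given $\mathcal P_0$ as in the lemma and a small $\lambda>0$, let $\mathcal P=\mathcal P_0*\mathcal N(0,\lambda I)$ and $\sigma^2=1-\lambda$. This density is smooth and positive. Its posterior mean is $(1-\lambda)r_0(y)+\lambda y$, and

$$s^2/\sigma^2=(q^{-1}+\lambda)/(1-\lambda),$$

which is as close to $q^{-1}$ as we wish.

The lemma gives $|Y_t|\to\infty$. If $X_t$ visited a ball infinitely often, so would $Y_t$, by the conditional Borel–Cantelli lemma. Hence $|X_t|\to\infty$.

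Rescaling gives any desired $\sigma$. Appending independent $\mathcal N(0,\sigma^2)$ coordinates gives any larger dimension, since it changes the dynamics of the original coordinates only through $v$. It remains to find admissible families.

*Case 1.* In dimension one take $a_i=e^{\ell i}$ and $q=\ell^2$. Then $p_i=(e^{\ell(i-k)}-1)/\ell$ and $g_i=e^{2\ell(i-k)}-1$, so (A)–(D) hold with $q'=0$.

*Case 2.* Let $q=(1+\varepsilon/2)^{-2}$ and $\alpha=2^{-11}$. We construct a curve $\gamma$ on a unit sphere as a tensor product of two curves.

*The rough factor.* Let $\theta=2^{-J}$, where $J\to\infty$. Define $W:\mathbb R\to\mathbb C^6$ by

$$W_m(u)=\frac14\sum_{0\le j\le J,\ j\equiv m\ (\mathrm{mod}\ 6)}2^{-j}e^{\mathrm i8^ju},\qquad m=0,\dots,5 .$$

Then $|W|\le1/2$, $|W'|=O(\theta^{-2})$ and $|W''|=O(\theta^{-5})$. We claim that, for $0<w=|u-u'|\le1$,

$$|W(u)-W(u')|\ge\tfrac1{32}\min(w^{1/3},\,w/\theta^2). \tag{7}$$

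Let $j\le J$ be the largest index with $8^jw\le1$, and consider the sum containing the $j$th term. That term changes by at least $0.9\cdot4^jw$. The earlier terms change by at most $4^jw/4095$ in total. Later terms exist only if $j<J$, in which case $8^jw>1/8$, and they change by at most $2^{1-j}/63\le(16/63)4^jw$.

So the left side of (7) is at least $4^jw/8$. This equals $w/8\theta^2$ if $j=J$, and is at least $w^{1/3}/32$ otherwise, which proves the claim.

Put $\omega=(W,\sqrt{1-|W|^2})\in\mathbb R^{13}$. Its values are unit vectors with nonnegative mutual inner products.

*The sliding factor.* Choose an integer $n\ge4$ with $2e^{-\alpha(n/2-1)}\le1-\sqrt q$ and $n=O(\log(2/\varepsilon))$. Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$. Define $\mu(u)\in\mathbb R^n$ by

$$\mu_j(u)=\sum_{l\in\mathbb Z}\chi(2u-j-ln).$$

These are nonnegative unit vectors, and $\mu(u)\perp\mu(u')$ when $1\le|u-u'|\le n/2-1$.

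*The curve.* Let $\gamma=\mu\otimes\omega\in\mathbb R^{13n}$. Since $\gamma(u)\cdot\gamma(u')\le\omega(u)\cdot\omega(u')$, inequality (7) also holds for $\gamma$. Thus $|\gamma'|\asymp\theta^{-2}$ and $|\gamma''|=O(\theta^{-5})$, so the curvature is $O(1/\theta)$. Moreover,

$$\gamma(u)\cdot\gamma(u')\le e^{-\alpha w}\qquad\text{for }\theta^3\le w=|u-u'|\le n/2-1 . \tag{8}$$

For $w\le1$, (7) bounds the left side by $1-\alpha w^{2/3}\le1-\alpha w$. For $w\ge1$ the left side is zero.

Set $\ell=\theta^{5/4}$. Let $u_i\ge0$ be the parameter at which the length of $\gamma$, measured from $u=0$, equals $\ell i$. Define

$$a_i=e^{\alpha u_i}\gamma(u_i),$$

and let $e_k$ be the unit tangent of $\gamma$ at $u_k$.

*Admissibility.* We have $|u_i-u_j|\asymp\theta^2\ell|i-j|$, which gives (D). For bounded $|i-k|$,

$$p_i=(i-k)e_k+O(\ell/\theta+\theta^2),\qquad g_i=O(\theta^2/\ell),\qquad e_{k+20}-e_k=O(\ell/\theta).$$

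This gives (A).

Property (B) is trivial for $i\ge k$. For $i<k$ put $w=u_k-u_i$ and $\rho=e^{-\alpha w}$, so that

$$\ell^2|p_i|^2=1+\rho^2-2\rho\,\gamma(u_i)\cdot\gamma(u_k),\qquad \ell^2g_i=-q(1-\rho^2).$$

- If $w<\theta^3$, then $|g_i|\le2\alpha\theta^3/\ell^2\le1$.
- If $\theta^3\le w\le n/2-1$, then (8) gives $\ell^2|p_i|^2\ge1-\rho^2$, so $g_i\ge-q|p_i|^2$.
- If $w>n/2-1$, then $\ell^2|p_i|^2\ge1-2\rho\ge\sqrt q$, so $g_i\ge-\sqrt q\,|p_i|^2$.

Hence (B) holds with $q'=\sqrt q$.

Finally, suppose $|p_i|\le K$. Then $|a_i|/|a_k|$ is within $K\ell$ of 1, so $w=|u_i-u_k|\le1$ for small $\ell$. Also $|\gamma(u_i)-\gamma(u_k)|\le2K\ell$. Since $\ell=o(\theta)$, inequality (7) forces $w<\theta^3$, and then $w\le64K\ell\theta^2$. Thus $|i-k|=O(K)$, which is (C). ∎

### 3.4 Rejection Sampling

Suppose each reconstruction is redrawn until it falls in the ball of radius $R$. This restores a stationary distribution $\pi_R$, but one that moves away from the data as $R$ grows.

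**Corollary 1.** *In the examples of Theorems 3 and 4, $\pi_R(K)\to0$ as $R\to\infty$ for every bounded set $K$. In particular, the total variation distance from $\pi_R$ to $\mathcal P$ tends to 1.*

*Proof.* Let $T_R$ be the modified operator and $\nu$ a vague limit point of $(\pi_R)$. If $\phi\ge0$ is continuous with compact support, then $T_R\phi\ge T\phi$ for large $R$. Since $T\phi$ is continuous and nonnegative,

$$\nu(\phi)=\lim\pi_R(T_R\phi)\ge\nu(T\phi).$$

So $\nu\ge\nu T$. The two measures have the same finite mass and therefore coincide. As $T$ has no stationary distribution, $\nu=0$. ∎

## 4 The Margin Left by a Fixed Dimension

Theorem 4 uses about $\log(1/\varepsilon)$ dimensions. We now show that this many are needed. Near the threshold, a chain moving outwards by small steps must find a new direction each time its radius doubles, and $\mathbb R^d$ has room for only $O(d)$ such directions. The counting step is a variant of Rankin's (1955) bound on mutually obtuse vectors. The last step is a state-dependent drift argument in the style of Meyn and Tweedie (1994).

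**Theorem 5.** *In dimension $d$, the squared-error chain is ergodic whenever $s<(1+2^{-100d})\sigma$.*

*Proof.* Center the data and set

$$n=8d+1,\qquad M=2^n,\qquad \eta=\frac1{100M^2},\qquad \varepsilon=\frac{\eta^2}{2000M^4}\ge2^{-100d}.$$

Lemma 1 applies with $q=(1+\varepsilon)^{-2}$. By Jensen's inequality, for a constant $B'$,

$$q|r(y)|^2+|r(y)-y|^2+2\psi(y)\le|y|^2+B,\qquad |r(y)|\le(1+\varepsilon)|y|+B'. \tag{9}$$

It suffices to prove ergodicity of $x_t=r(Y_t)$. This chain obeys $x_t=r(x_{t-1}+\xi_t)$, with independent $\xi_t\sim\mathcal N(0,vI)$ and $v=1+\tau^2$.

*Step 1: small noise cannot carry the chain far.* We claim that, for large $R$, if $|x_0|\le R$, then $|x_t|<MR$ as long as $|\xi_1|,\dots,|\xi_t|\le\eta R$.

Suppose not. For $j=1,\dots,n$, let $a_j=r(y_j)$ be the first state of norm at least $R_j=2^jR$, where $y_j$ is the input that produced it. Then $|y_j|\le(1+\eta)R_j$. For large $R$, (9) gives

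$$|a_j-y_j|^2+2\psi(y_j)\le6\eta R_j^2 .$$

For $i<j$, convexity and $\psi\ge0$ give $a_i\cdot(y_j-y_i)\le\psi(y_j)\le3\eta R_j^2$. Therefore

$$\frac{a_i\cdot a_j}{|a_i||a_j|}\le(1+\eta)2^{i-j}+\sqrt{6\eta}+3\eta M\le2^{i-j}+\frac1n .$$

Let $G$ be the Gram matrix of the unit vectors $a_j/|a_j|$, and split it entrywise into positive and negative parts, $G=G_+-G_-$. The row sums of $G_+$ are at most 4, so $\|G_+\|\le4$.

Since $G\succeq0$, the largest eigenvalue of $G_-$ is at most 4. As $G_-$ is symmetric with nonnegative entries, that eigenvalue is its norm. Hence $\|G\|\le8$. But $G$ has rank at most $d$, so $n=\operatorname{tr}G\le8d$, a contradiction.

*Step 2: returning is cheap.* Let $K$ be the closed ball of a large radius $R_0$, and suppose $|x_0|\le MR$. If $|\xi_{t+1}+2\varepsilon x_t|\le1$ at every step, then (9) gives $|x_{t+1}|\le(1-\varepsilon)|x_t|+B'+2$. Hence

$$|x_t|\le(1-\varepsilon)^tMR+(B'+2)/\varepsilon,$$

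and the chain is in $K$ after $L=\lceil\varepsilon^{-1}\log MR\rceil$ steps.

Given the earlier steps, the condition at time $t$ has probability at least $c\exp(-4\varepsilon^2(1-\varepsilon)^{2t}M^2R^2/v)$, with $c>0$ independent of $R$ and $t$. Put $\beta=\varepsilon M^2/v$. For large $R$, the whole descent has probability at least

$$c^Le^{-4\beta R^2}\ge e^{-5\beta R^2}.$$

*Step 3: the return time has finite mean.* Let $V(x)=e^{7\beta|x|^2}$, and start from $x_0$ with $R=|x_0|>R_0$. Let $t^*$ be the earliest of three times: the entry into $K$, the first $t$ with $|\xi_t|>\eta R$, and the deadline $D=\lceil e^{6\beta R^2}\rceil$. We bound $E[V(x_{t^*});\,x_{t^*}\notin K]$.

If no large noise has occurred, the chain has remained in the ball of radius $MR$ by Step 1. Apply Step 2 to successive blocks of length $L$. Reaching the deadline outside $K$ then contributes at most

$$e^{7\beta M^2R^2}\big(1-e^{-5\beta R^2}\big)^{\lfloor D/L\rfloor}=o(1)\qquad(R\to\infty).$$

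If we stop at a large noise $\xi$, then $|x_{t^*}|\le2(MR+|\xi|)+B'\le5M|\xi|/\eta$. By the choice of $\varepsilon$, this gives $V(x_{t^*})\le e^{|\xi|^2/8v}$. The contribution is at most

$$D\,E\big[e^{|\xi|^2/8v};\,|\xi|>\eta R\big]\le D\,e^{-\eta^2R^2/8v}\,Ee^{|\xi|^2/4v}=o(1),$$

because $6\beta<\eta^2/8v$.

For $R_0$ large enough, we conclude that

$$E\big[t^*+V(x_{t^*})\mathbf 1\{x_{t^*}\notin K\}\big]\le D+1\le V(x_0).$$

Iterating with the strong Markov property shows that the expected entry time into $K$ is at most $V(x_0)$. By (9), $EV(x_1)$ is bounded for $x_0\in K$, so the expected return time is bounded on $K$.

Finally, for $x\in K$ the law of $x+\xi$ dominates a fixed multiple of Lebesgue measure on the unit ball. The map $r$ sends that ball into $K$ when $R_0$ is large. So (H2) applies. ∎

Theorems 1 and 3 give $\kappa_d=1$ for learned variances. Theorems 4 and 5 give $2^{-100d}\le\kappa_d-1\le Ce^{-d/C}$ for the squared error.

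## 5 Conclusion and Future Work

An optimally trained Gaussian DAE defines a distribution whenever its noise exceeds the tail scale of the data. The constant in this condition cannot be improved in any dimension if the variance is learned. With the squared error it can be improved, but only by an amount exponentially small in the dimension. When the stationary distribution is lost, rejection sampling in a large ball does not recover the data. When it exists, it equals the data distribution only for Gaussian data.

The thresholds are worst-case statements. Our examples escape extremely slowly, so they concern the distribution that the DAE defines and say little about short runs. We have not optimized the constants, nor decided the case $s=\sigma$ for learned variances. It also remains open whether walkback training, which exposes the denoiser to states visited by its own chain, changes the threshold.

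## References

Alain, G. and Bengio, Y. (2014). What regularized auto-encoders learn from the data-generating distribution. *JMLR*, 15.

Alain, G., Bengio, Y., Yao, L., Yosinski, J., Thibodeau-Laufer, É., Zhang, S. and Vincent, P. (2015). GSNs: Generative stochastic networks. arXiv:1503.05571.

Assouad, P. (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111.

Bengio, Y., Yao, L., Alain, G. and Vincent, P. (2013). Generalized denoising auto-encoders as generative models. *NIPS*. arXiv:1305.6663.

Comaniciu, D. and Meer, P. (2002). Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI*, 24.

Hairer, M. and Mattingly, J. (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Seminar on Stochastic Analysis, Random Fields and Applications VI*.

Hill, M. (2026). Exact global MCMC with denoising diffusion. arXiv:2609.00279.

Laumont, R., De Bortoli, V., Almansa, A., Delon, J., Durmus, A. and Pereyra, M. (2022). Bayesian imaging using plug & play priors: when Langevin meets Tweedie. *SIAM J. Imaging Sci.*, 15.

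Meyn, S. and Tweedie, R. (1994). State-dependent criteria for convergence of Markov chains. *Ann. Appl. Probab.*, 4.

Meyn, S. and Tweedie, R. (2009). *Markov Chains and Stochastic Stability*, 2nd edition. Cambridge University Press.

Rankin, R. (1955). The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 2.

Reimann, P. (2002). Brownian motors: noisy transport far from equilibrium. *Physics Reports*, 361.

Rigollet, P. and Weed, J. (2018). Entropic optimal transport is maximum-likelihood deconvolution. *Comptes Rendus Mathématique*, 356.

Roberts, G., Rosenthal, J. and Schwartz, P. (1998). Convergence properties of perturbed Markov chains. *J. Appl. Probab.*, 35.

Roberts, G. and Tweedie, R. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli*, 2.

Vats, V. K., Crandall, D. J. and Goree, S. (2026). A Markovian view of iterative-feedback loops in image generative models: neural resonance and model collapse. arXiv:2602.19033.

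Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation*, 23.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1.

Xiao, Z., Kreis, K. and Vahdat, A. (2022). Tackling the generative learning trilemma with denoising diffusion GANs. *ICLR*.

Zhang, M., Hawkins-Hooker, A., Paige, B. and Barber, D. (2023). Moment matching denoising Gibbs sampling. *NeurIPS*.
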